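# Exact and Unbiased Clustering with a Weakly Convex Sorted Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted nonconvex penalties are meant to group the coefficients of a signal without shrinking them. We observe that they cannot do both, and we construct a penalty that does. It is a sorted $\ell_1$ functional whose weights solve a convex inner problem. It is weakly convex with a dimension-free modulus, and its proximal operator takes polylogarithmically many passes of the Pool Adjacent Violators (PAV) algorithm. In Gaussian denoising, the resulting strongly convex problem returns exactly the least squares estimator that knows the true clusters. Neighbouring clusters of sizes $m$ and $m'$ need only be separated by $(1+\varepsilon)\sigma(\sqrt{2\log m}+\sqrt{2\log m'})$, plus a term of order $\sigma\sqrt{\log(2K)}$ for $K$ clusters. The sizes are arbitrary and unknown, and no estimator can improve the leading constant. The same threshold is attained in high-dimensional regression with Gaussian designs, and up to constants under restricted eigenvalue conditions.

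## I. Introduction

We estimate $x^*\in\mathbb R^p$ from $b=Ax^*+\sigma z$, where $z\sim\mathcal N(0,I_n)$, by solving
$$\min_x\ g(x)+\Psi(x),\qquad g(x)=\tfrac12\|Ax-b\|^2. \tag{1}$$
When many entries of $x^*$ share a magnitude, the natural benchmark is the *oracle estimator*: least squares given the true support, signs and clusters. In denoising, its risk is $\sigma^2$ per nonzero cluster, however large the clusters are.

The sorted $\ell_1$ norm $\sum_i\lambda_i|x|_{(i)}$, known as SLOPE or OWL [2], [3], produces exact clusters [4] and is minimax over sparse vectors [5]. It also shrinks what it selects. Feng and Zhang [6] therefore studied sorted concave penalties $\sum_i\psi(|x|_{(i)};\lambda_i)$. Gagneux, Massias and Soubies [1] developed PAV methods for their proximal operators, and found experimentally that they cluster as well as SLOPE with less bias. This raises the question of whether the bias can be removed entirely while keeping exact clusters and a convex proximal problem.

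Several works address parts of this question. The closest in spirit is that of Suzuki and Yukawa [7], who debias OSCAR by combining two proximal operators with fixed weights. Concave fusion penalties act on all pairwise differences [8], on differences chosen from a preliminary estimate [9], or on gaps between order statistics (SCOPE [10]). Behdin et al. [11] penalize the number of distinct values by mixed-integer programming. The guarantees of [10] and [11] reach the optimal order of separation when the clusters, or the nonzero clusters, have comparable sizes. We will see that such penalties can fail badly otherwise.

The difficulty is that the force needed to hold a cluster together depends on its unknown size. We therefore let the penalty choose its own weights.

**Definition I.1 (Self-weighted sorted penalty).** Let $\gamma>0$ and $\theta\ge3\lambda>0$. For $t\ge0$, set
$$F(t)=\lambda^2\log\Big(1+\frac t\theta\Big)+\frac{\theta^2t}{t+\theta},\qquad f(t)=F'(t)=\frac{\lambda^2}{t+\theta}+\frac{\theta^3}{(t+\theta)^2}.$$
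For $w\in\mathbb R^p$, write $W_k=w_1+\dots+w_k$. Define
$$\varphi(v)=\min_{w:\ W\ge0}\Big\{\langle w,v\rangle+\frac\gamma2\|w\|^2-\gamma\sum_{k=1}^pF(W_k)\Big\},\qquad \Psi(x)=\varphi(|x|_\downarrow)-\varphi(0), \tag{2}$$
where $|x|_\downarrow$ lists the magnitudes of $x$ in non-increasing order.

Formula (2) is modelled on the variational form of MCP and on Moreau enhancement [12], which for SLOPE corresponds to a reward linear in $W$. Individual weights may be negative, so they can sum to zero over a cluster and leave its level unbiased.

The new ingredient is the logarithm. Within a cluster, the optimality condition of (2) resembles $WW''=-\lambda^2$. This is the scale-invariant equation of the Gaussian isoperimetric profile [13], whose derivative is the normal quantile function up to sign. Heuristically, each nonzero cluster thus receives the normal scores for its own size, and the zero cluster receives Benjamini–Hochberg weights. Lemma IV.1 is the rigorous form of this idea.

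*Contributions and Outline.* Section II gives the information limit for exact clustering and shows that standard penalties fall short of it.

In Section III, we prove that $\Psi$ is **$1/\gamma$-weakly convex in every dimension** (Theorem III.1) and compute its **proximal operator in near-linear time** (Theorem III.2).

In Section IV, we prove the main result: this operator **equals the oracle estimator down to the information limit, for arbitrary cluster sizes** (Theorem IV.1). Without separation, it keeps the sparse minimax rate (Proposition IV.1).

In Section V, we obtain the **same sharp threshold in high-dimensional regression** (Theorem V.1) and treat correlated designs (Theorem V.2).

To our knowledge, no weakly convex penalty was known to have these properties, even up to constant factors.

## II. Background on Exact Clustering

Let $\mathcal K=\{x:x_1\ge\dots\ge x_p\ge0\}$, and let $\operatorname{prox}_{\eta\Psi}(y)$ minimize $\eta\Psi+\frac12\|\cdot-y\|^2$. The signal $x^*$ has $s$ nonzero entries and levels $a_1>\dots>a_K>a_{K+1}=0$. Its clusters are $B_j=\{i:|x_i^*|=a_j\}$, of sizes $m_j$, where the zero cluster $B_{K+1}$ may be empty. Its gaps are $\Delta_j=a_j-a_{j+1}$, and its *pattern* consists of its signs and ordered clusters.

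Let $\mathcal S$ be the span of the vectors $\operatorname{sign}(x^*)\odot\mathbf 1_{B_j}$, $j\le K$, and let $\Pi$ be the orthogonal projector onto $\mathcal S$. The oracle estimator $x^\circ$ minimizes $g$ over $\mathcal S$. *Denoising* means $A=I$. We then write $y=b$, so that $x^\circ=\Pi y$. Finally, set
$$\ell(m)=\sqrt{2\log\max(m,1)}.$$

We use Gaussian concentration throughout: a $\nu$-Lipschitz function of $z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2\nu^2}$. By symmetry, the proofs take $x^*\in\mathcal K$.

### A. The Information Limit

The following threshold is classical for support recovery [14], [15].

**Proposition II.1.** There is a universal constant $c_0$ with the following property in denoising. Suppose that $\Delta_j\le\sigma(\ell(m_j)+\ell(m_{j+1})-c_0-t)$ for some $j$ and $t\ge0$. Then every estimator finds the pattern of some signed permutation of $x^*$ with probability at most $e^{-t^2/4}$.

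*Proof.* Draw the signal uniformly among the signed permutations of $x^*$. Its pattern determines it, so maximum likelihood is optimal. Swapping $i\in B_j$ and $i'\in B_{j+1}$ increases the likelihood when $\sigma(z_{i'}-z_i)>\Delta_j$. Success therefore requires
$$\max_{B_j}(-z_i)+\max_{B_{j+1}}z_{i'}\le\Delta_j/\sigma .$$
If $B_{j+1}$ is empty, a sign flip gives the same inequality without the second term. The left side is $\sqrt2$-Lipschitz and has mean at least $\ell(m_j)+\ell(m_{j+1})-c_0$. Concentration concludes the proof. ∎

### B. Limits of Existing Penalties

Every penalty in the class of [1] is a non-decreasing function of the magnitudes. This alone forces a bias.

**Proposition II.2 (Sorted penalties).** Let $\hat x$ be a proximal point at $y$ of a non-decreasing function of $(|x_1|,\dots,|x_p|)$. If $a_K\ge2\sigma$, then $\mathbb E\|\hat x-x^*\|^2\ge\sigma^2s/8$. If $|\hat x|$ is constant on $B_j$, its value there is at most $\min_{B_j}|y_i|$.

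*Proof.* We have $|\hat x_i|\le|y_i|$, since otherwise replacing $\hat x_i$ by $y_i$ lowers the objective. On the support, the error is thus at least $\sigma$ whenever $z_i\in[-2,-1]$, an event of probability above $1/8$. ∎

A recovered cluster well above the noise is therefore biased by at least about $\sigma\ell(m_j)$. Fusion penalties avoid this, but they need very large gaps.

**Proposition II.3 (Fusion penalties).** Let $x^*>0$ have cluster sizes $(1,p-3,2)$ and $\Delta_1=\Delta_2=\Delta$, with $\Delta/\sigma\to\infty$ and $\Delta=o(\sigma\sqrt p)$. With probability tending to one, there is no non-decreasing $\rho$ with $\rho(0)=0$ for which $x^\circ$ is a proximal point at $y$ of
$$\sum_{k<p}\rho(x_{(k)}-x_{(k+1)})\qquad\text{or}\qquad\sum_{i<i'}\rho(|x_i-x_{i'}|).$$

*Proof.* Suppose that $x^\circ$ is optimal, and let $\hat\Delta=\Delta+O_P(\sigma)$ be its first gap. Moving the singleton to the middle level costs $\hat\Delta^2/2$ in fit. Hence $\hat\Delta^2/2\ge\rho(\hat\Delta)$ for the first penalty, and $\hat\Delta^2/2\ge(p-3)\rho(\hat\Delta)$ for the second.

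For the first penalty, raise the $k$ middle entries with positive residual by their mean residual $t$. Optimality gives $\rho(t)\ge kt^2/2$, where $kt^2\sim p\sigma^2/\pi$. For the second, raise the entry of the last cluster with positive residual by that residual $t$. This gives $\rho(t)\ge t^2/2$. In both cases $t$ is smaller than the gaps with probability tending to one. Thus $\hat\Delta^2\ge kt^2$ or $\hat\Delta^2\ge(p-3)t^2$, and both events have vanishing probability. ∎

This covers SCOPE, all-pairs fusion and the number of distinct values, under any data-dependent tuning.

## III. Proximal Operator of the Self-Weighted Penalty

Let $D$ be the difference matrix, $(DW)_k=W_k-W_{k-1}$ with $W_0=0$, and set $L=D^\top D$. Then $(D^\top v)_k=v_k-v_{k+1}$ with $v_{p+1}=0$, so $\mathcal K=\{v:D^\top v\ge0\}$. We use the same symbols in every dimension.

The inner problem in (2) has a unique solution $w(v)=DW(v)$. It is characterized by the componentwise conditions
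$$\min\{W,\ LW+d-f(W)\}=0,\qquad d=D^\top v/\gamma. \tag{3}$$

### A. Weak Convexity

**Theorem III.1 (Dimension-free weak convexity).** The function $\Phi=\Psi+\|\cdot\|^2/2\gamma$ is convex. With $\partial\Psi(x)=\partial\Phi(x)-x/\gamma$, we have $w(x)\in\partial\Psi(x)$ for every $x\in\mathcal K$.

*Proof.* The map $v\mapsto-\varphi(-v)$ is the conjugate of a $\gamma$-strongly convex function. So $\varphi$ is concave, and its gradient $w(v)$ is $1/\gamma$-Lipschitz. It follows that $\phi=\varphi+\|\cdot\|^2/2\gamma$ is convex, with $1/\gamma$-Lipschitz gradient $u(v)=w(v)+v/\gamma$.

By (3), $D^\top u(v)\ge f(W(v))>0$, so $u(v)\in\mathcal K$. Writing $\phi$ as the supremum of its tangents gives
$$\Phi(x)+\varphi(0)=\sup_v\big\{\phi(v)-\langle u(v),v\rangle+\langle u(v),|x|_\downarrow\rangle\big\}.$$
Each term is a sorted $\ell_1$ norm plus a constant, so $\Phi$ is convex. For $x\in\mathcal K$, the supremum is attained at $v=x$. Since $\langle u(x),|x'|_\downarrow\rangle\ge\langle u(x),x'\rangle$ for all $x'$, we get $u(x)\in\partial\Phi(x)$. ∎

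In particular,
$$\langle v-v',x-x'\rangle\ge-\|x-x'\|^2/\gamma\qquad\text{for }v\in\partial\Psi(x),\ v'\in\partial\Psi(x'). \tag{4}$$
For $\eta<\gamma$, the proximal problem is strongly convex. Its solution $x$ is characterized by $y-x\in\eta\,\partial\Psi(x)$ and is $\gamma/(\gamma-\eta)$-Lipschitz in $y$.

### B. Basic Properties of the Weights

The matrix $L$ satisfies a maximum principle: if $U_k=\max_iU_i>0$, then $(LU)_k\ge0$.

**Lemma III.1 (Comparison).** Let $\chi$ act on each coordinate by a strictly decreasing function $\chi_k$, and let $\min\{W,LW+d-\chi(W)\}=0$. If $V\ge0$ and $LV+d\ge\chi(V)$, then $W\le V$.

*Proof.* At a positive maximum $k$ of $W-V$ we have $W_k>0$. Then $0\le(L(W-V))_k\le\chi_k(W_k)-\chi_k(V_k)<0$, a contradiction. ∎

**Lemma III.2 (Size of the weights).** Let $W\in\mathbb R_+^m$ satisfy $LW\le f(W)$, and let $w=DW$. Then:

1. $\|w\|\le\theta\sqrt m$ and $\max_kW_k\le m\theta$;
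2. $\|w\|_\infty\le\lambda\ell(m)+\frac32\theta$;
3. $\sum_{k\le s}w_k^2\le8s(\theta^2+\lambda^2\log(m/s))$ for $1\le s\le m$.

The proof is in Appendix A. The lemma applies to $W(x)$ for every $x\in\mathcal K$. Indeed, $(LW)_k=f(W_k)-d_k$ when $W_k>0$, and $(LW)_k\le0$ when $W_k=0$.

### C. Prox Computation with the PAV Algorithm

By symmetry and the rearrangement inequality, it suffices to treat $y\in\mathcal K$ and to minimize over $\mathcal K$, as in [1]. For $\tau\ge\theta$, let $f_\tau(t)=f(t+\tau-\theta)$.

**Algorithm 1.** Start from $x=y$ and repeat the following steps.

1. Set $d=D^\top x/\gamma$, $Z=0$ and $\tau=8p\theta$.
2. Repeatedly set $\tau\leftarrow\max(\theta,0.9\tau)$ and replace $Z$ by the solution $W$ of
$$\min\{W,\ LW+d-f_\tau(Z)-f_\tau'(Z)\odot(W-Z)\}=0. \tag{5}$$
3. Set $x\leftarrow\operatorname{proj}_{\mathcal K}(y-\eta DZ)$.

**Theorem III.2 (Near-linear time).** Fix $\eta/\gamma<1$ and let $0<\varepsilon\le1/2$. With $O(\log(p/\varepsilon))$ iterations in each loop, Algorithm 1 returns a point within $\varepsilon\eta\theta$ of $\operatorname{prox}_{\eta\Psi}(y)$. It uses $O(p\log^2(p/\varepsilon))$ arithmetic operations, uniformly in $y$.

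The proof is in Appendix B. The outer loop is a contraction, the inner loop is Newton's method along a homotopy, and (5) is one weighted PAV pass.

## IV. Exact and Unbiased Denoising

### A. The Single-Cluster Case

The *profile* $P\in\mathbb R^m$ of a cluster of size $m$ minimizes $\frac12\|DP\|^2-\sum_kF(P_k)$ over $P\ge0$, with the following conventions.

| | Nonzero cluster | Zero cluster |
|---|---|---|
| Extra constraint | $P_m=0$ | none |
| Free indices | $1\le k<m$ | $1\le k\le m$ |
| $\underline k$ | $\min(k,m-k)$ | $k$ |
| $S_k(\xi)$ | sum of the $k$ largest entries | sum of the $k$ largest magnitudes |

At a free index with $P_k=0$, the partial derivative of the objective would be negative. Hence $P_k>0$ and $(LP)_k=f(P_k)$ at all free indices. In particular, $DP$ is decreasing and Lemma III.2 applies to $P$.

Let $G_k=\mathbb E S_k(z)$ for $z\sim\mathcal N(0,I_m)$. The next lemma shows that the profile dominates the expected noise with the exact constant.

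**Lemma IV.1 (Profiles dominate Gaussian order statistics).** At every free index,
$$P_k\ge\tfrac14\theta\,\underline k^{2/3}\qquad\text{and}\qquad P_k\ge\lambda G_k.$$

*Proof.* Let $w=DP$. For the zero cluster, $w_{k+1}\ge0$. For a nonzero cluster, uniqueness gives $P_k=P_{m-k}$, so we may take $k\le m/2$, and then $w_{k+1}\ge w_{m+1-k}=-w_k$. In both cases $w_k\ge f(P_k)/2$.

Thus $P$ increases up to $k$, and $w_i\ge(k-i+\frac12)f(P_k)$ for $i\le k$. Summing gives $P_k\ge k^2f(P_k)/2$. With $t=P_k/\theta$, this implies $t(1+t)^2\ge k^2/2$, which fails if $t<k^{2/3}/4$. The first bound follows.

For $t\ge\theta/4$ we have $\lambda^2(t+\theta)\le\theta^2t$, which is equivalent to $f(t)\ge\lambda^2/t$. So at every free index,
$$P_k(LP)_k\ge\lambda^2. \tag{6}$$

We now prove the reverse inequality for $\lambda G$. Let $\zeta$ be the decreasing rearrangement of $z$, or of $|z|$ for the zero cluster, and put $\zeta_{m+1}=0$. It is a standard Gaussian vector conditioned on the corresponding ordering cone $\mathcal O$. For $t\ge0$, the part of $\mathcal O$ where $\zeta_k-\zeta_{k+1}\ge t$ is the translate $\mathcal O+t\mathbf 1_{\{1,\dots,k\}}$. Therefore
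$$q(t):=\mathbb P(\zeta_k-\zeta_{k+1}\ge t)=\mathbb E\exp\big(-tS_k(z)-kt^2/2\big).$$
The Gaussian measure of a translated convex set is log-concave in the translation [16]. Since $q(0)=1$ and $q'(0)=-G_k<0$, we get $q(t)\le e^{-tG_k}$. Integrating over $t\ge0$ gives
$$G_k(LG)_k=G_k\,\mathbb E(\zeta_k-\zeta_{k+1})\le1. \tag{7}$$

Let $\alpha$ be the maximum of $\lambda G_k/P_k$ over the free indices. Then $\lambda G\le\alpha P$ everywhere, because $G_m=P_m=0$ for a nonzero cluster. At a maximizing index, it follows that $\lambda(LG)_k\ge\alpha(LP)_k$. Inequalities (6) and (7) then give $\lambda^2\ge\alpha^2\lambda^2$, so $\alpha\le1$. ∎

### B. Recovering the Oracle Estimator

Let $\mathcal C$ be the set of vectors $\xi\in\mathbb R^p$ that sum to zero on each nonzero cluster and satisfy $S_k(\xi_B)\le P_k^B$ for every cluster $B$ and free index $k$. Here $P^B$ is the profile of $B$. This set is convex and contains $0$.

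**Lemma IV.2 (Separated clusters decouple).** Suppose that $x\in\mathcal K$ has the pattern of $x^*$, with gaps at least $\gamma\lambda(\ell(m_j)+\ell(m_{j+1}))+5\gamma\theta$. Then $W(x)$ is the concatenation of the profiles, and $\mathcal C\subset\partial\Psi(x)$.

*Proof.* We check (3) for the concatenation $W$. At a free index, $d_k=0$ and $(LW)_k=f(W_k)$. At the last index of a nonzero cluster, $W_k=0$, and Lemma III.2(2) applied to the adjacent profiles gives
$$(LW+d)_k\ge2\theta>\tfrac{10}9\theta\ge f(0). \tag{8}$$
Thus $W=W(x)$.

The set $\partial\Psi(x)$ contains $w(x)$, is convex, and is invariant under the signed permutations that fix $x$. We use two majorization theorems [17]. A vector majorized by $w$ is a convex combination of permutations of $w$. A vector whose magnitudes are weakly majorized by $w\ge0$ is a convex combination of signed permutations of $w$. Applying them cluster by cluster gives $\mathcal C\subset\partial\Psi(x)$. ∎

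**Lemma IV.3 (The noise is absorbed).** Let $\lambda>\sigma$, $\beta=(\lambda-\sigma)/2\lambda$ and $T=\beta^2\theta^2/32\sigma^2$. If $T\ge3$, then $\xi=\sigma(I-\Pi)z$ lies in $(1-\beta)\mathcal C$ with probability at least $1-6(K+1)e^{-T}$.

*Proof.* The zero-sum conditions hold by construction. Each $S_k(\xi_B)$ has mean $\sigma G_k$ and is $\sigma\sqrt{\underline k}$-Lipschitz in $z$. By Lemma IV.1,
$$(1-\beta)P_k=\frac\sigma\lambda P_k+\beta P_k\ge\sigma G_k+\frac{\beta\theta}4\underline k^{2/3}.$$
So the $k$th constraint fails with probability at most $\exp(-T\underline k^{1/3})$. Each value of $\underline k$ occurs at most twice per cluster, and an integral comparison gives $\sum_{k\ge1}e^{-Tk^{1/3}}\le3e^{-T}$. ∎

**Hypothesis IV.1 (Separation).** For every $j\le K$,
$$\Delta_j\ge\gamma\lambda\big(\ell(m_j)+\ell(m_{j+1})\big)+6\gamma\theta.$$

**Theorem IV.1 (Oracle recovery at the sharp threshold).** Let $\gamma>1$, $\lambda>\sigma$, $\delta\in(0,1)$ and
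$$\theta\ge\max\Big\{3\lambda,\ \frac{12\lambda\sigma}{\lambda-\sigma}\sqrt{\log\frac{21(K+1)}\delta}\Big\}. \tag{9}$$
Under Hypothesis IV.1, with probability at least $1-\delta$,
$$\operatorname{prox}_\Psi(y)=x^\circ,$$
and this vector has the pattern of $x^*$. On the same event, for fixed $\gamma$ and $\lambda/\sigma$, Algorithm 1 returns $x^\circ$ exactly in $O(p\log^2(2p))$ operations.

*Proof.* Condition (9) gives $T\ge\log(21(K+1)/\delta)>3$. Each level of $x^\circ$ is within $\theta/2$ of the true one, except with probability $2e^{-\theta^2/8\sigma^2}\le2e^{-T}$. When this holds for all levels, Lemma IV.2 applies to $x^\circ$. On the event of Lemma IV.3, we then have
$$y-x^\circ=\sigma(I-\Pi)z\in\mathcal C\subset\partial\Psi(x^\circ),$$
which characterizes the proximal point. The total failure probability is at most $8(K+1)e^{-T}\le\delta$. Exact termination is proved in Appendix B. ∎

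*Remark IV.1 (Optimality).* Take $\gamma$ and $\lambda/\sigma$ close to $1$. Then gaps
$$\Delta_j\ge(1+\varepsilon)\sigma\big(\ell(m_j)+\ell(m_{j+1})\big)+C_\varepsilon\sigma\sqrt{\log(2K/\delta)}$$
suffice. For fixed $\delta$, this matches Proposition II.1, constant included, at every gap where $\log(2K)=o(\log\max(m_j,m_{j+1}))$. The tuning uses only $\sigma$ and an upper bound on $K$. With the bound $K\le p$, a single penalty recovers every pattern with gaps $C\sigma\sqrt{\log(2p/\delta)}$, whereas the penalties of Proposition II.3 need order $\sigma\sqrt p$.

### C. Signals without Separation

**Proposition IV.1 (Sparse minimax rate).** Let $\gamma>1$ and $\lambda>\sigma$, and let $\theta$ satisfy (9) with $K$ replaced by $0$. For every $x^*$ with $s\ge1$ nonzero entries, with probability at least $1-\delta$,
$$\|\operatorname{prox}_\Psi(y)-x^*\|\le\frac\gamma{\gamma-1}\Big(\sigma\|z_{\operatorname{supp}x^*}\|+5\sqrt{s\big(\theta^2+\lambda^2\log(p/s)\big)}\Big).$$

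The proof is in Appendix C. For fixed $\gamma$ and $\lambda/\sigma$, the squared error has the minimax order $\sigma^2s\log(ep/s)$ whenever $\theta^2=O(\sigma^2\log(ep/s))$.

## V. Regression

With $m=p-s$, define the seminorm $\|h\|_*=\sum_{i\le m}\sqrt{\log(em/i)}\,|h_{B_{K+1}}|_{(i)}$. We use a weighted restricted eigenvalue condition of the type introduced in [18].

**Hypothesis V.1.** There are $\kappa\in(1/\gamma,1]$ and $r\in(0,\infty]$ such that $\|Ah\|^2\ge\kappa\|h\|^2$ whenever $\|h\|_*\le r\|h\|$.

Set $\mu=\kappa-1/\gamma$. If $r=\infty$, problem (1) is $\mu$-strongly convex. In general, we consider proximal gradient descent,
$$x^{t+1}=\operatorname{prox}_{\eta\Psi}\big(x^t-\eta\nabla g(x^t)\big),\qquad 0<\eta\le\tfrac12\min(\gamma,\|A\|^{-2}). \tag{10}$$

We also need a cruder bound on $G_k$. Split a cluster into $\underline k$ groups and take the maximum in each, using $G_k=G_{m-k}$ for nonzero clusters. This gives
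$$G_k\ge c\,\underline k\sqrt{\log(em/\underline k)} \tag{11}$$
for a cluster of any size $m$, with a universal $c>0$.

As in [19], the next argument balances restricted curvature against weak convexity.

**Proposition V.1 (Basin of the oracle).** Assume Hypothesis V.1. Suppose that $x^\circ$ satisfies the assumptions of Lemma IV.2, and that $\xi=A^\top(b-Ax^\circ)\in(1-\beta)\mathcal C$ for some $\beta\in(0,1)$. Let $R=c\beta\lambda r/2$. Then $x^\circ$ is the only stationary point of (1) within distance $R$ of $x^\circ$. If $\|x^0-x^\circ\|\le R/2$, then
$$\|x^t-x^\circ\|\le\sqrt2\,(1+\eta\mu)^{-t}\|x^0-x^\circ\|.$$

*Proof.* The point $x^\circ$ is stationary because $\xi\in\mathcal C\subset\partial\Psi(x^\circ)$. Let $N(h)=\max_{v\in\mathcal C}\langle v,h\rangle$. Since $\sum_{i\le k}\sqrt{\log(em/i)}\le2k\sqrt{\log(em/k)}$, Lemma IV.1 and (11) give $N(h)\ge c\lambda\|h\|_*/2$.

Let $h=x-x^\circ$ with $\|h\|\le R$, and let $v\in\partial\Psi(x)$. We have $\nabla g(x)=A^\top Ah-\xi$ and $\langle\xi,h\rangle\le(1-\beta)N(h)$. Applying (4) with the best $v'\in\mathcal C$ gives
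$$\langle\nabla g(x)+v,h\rangle\ge\|Ah\|^2+\beta N(h)-\|h\|^2/\gamma\ge\mu\|h\|^2. \tag{12}$$
For the last inequality, either Hypothesis V.1 applies to $h$, or $\beta N(h)\ge R\|h\|\ge\|h\|^2$. This proves uniqueness.

Let $M=I-\eta A^\top A$, so that $I/2\preceq M\preceq I$. Consecutive errors $h,h^+$ of (10) satisfy
$$h^++\eta(v^+-\xi)=Mh,\qquad v^+\in\partial\Psi(x^\circ+h^+).$$
Take the inner product with $h^+$. By (4), $\|h^+\|\le2\|Mh\|\le2\|h\|_M$, which is at most $R$ by induction. So (12) applies to $h^+$, and the same inner product gives
$$\|h^+\|_M^2+\eta\mu\|h^+\|^2\le\|h\|_M\|h^+\|_M .$$
Hence $\|h^+\|_M\le\|h\|_M/(1+\eta\mu)$. ∎

**Theorem V.1 (Sharp threshold for Gaussian designs).** Let $A$ have independent $\mathcal N(0,1/n)$ entries, independent of $z$. Assume that $s\ge1$, $s/p\to0$ and $s\log p/n\to0$, with $\sigma$ fixed.

1. Fix $\gamma>1$ and $\lambda>\sigma$, and let $\theta^2/\log(2K)\to\infty$. Start (10) from the SLOPE estimator of [5, Theorem 1.2]. Under Hypothesis IV.1, with probability tending to one, the iterates converge linearly to $x^\circ$, which has the pattern of $x^*$.
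2. Fix $\varepsilon>0$. Suppose that, for some $j$, $m_jm_{j+1}\to\infty$ and $\Delta_j\le(1-\varepsilon)\sigma(\ell(m_j)+\ell(m_{j+1}))$. Then every estimator finds the pattern of a uniformly random signed permutation of $x^*$ with probability tending to zero.

**Theorem V.2 (Correlated designs).** Let $A$ be deterministic and satisfy Hypothesis V.1. Suppose that $\|Ah\|\le\|h\|$ for all $s'$-sparse $h$, for some integer $s'\ge\max(s,\log(2p/\delta))$. There is a universal $C$ such that, if
$$\lambda\ge C\sigma,\qquad\theta\ge\max\big\{3\lambda,\ C\sigma\sqrt{\log(2(K+1)/\delta)}\big\}$$
and Hypothesis IV.1 holds, then the assumptions of Proposition V.1 hold with $\beta=1/2$, with probability at least $1-\delta$. In particular, when $r=\infty$, the unique solution of (1) is then $x^\circ$.

Both proofs are in Appendix D. Neither theorem requires an irrepresentability condition.

## VI. Conclusion

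Exact clustering, unbiased levels and a convex proximal problem are compatible, at the smallest separation that any method can handle. The construction rests on one scale-free recursion, which produces the right sorted weights for every cluster size.

Two questions remain. We do not determine the optimal constant when $\log K$ is comparable to the logarithms of the cluster sizes. When $n<p$, we identify the limit of the algorithm but do not show that it is the global minimizer of (1). The constants multiplying $\theta$ have not been optimized, and we report no numerical experiments.

## Appendix A. Proof of Lemma III.2

Since $tf(t)\le\lambda^2+\theta^2/4$, we have $\|w\|^2=\langle W,LW\rangle\le m\theta^2$. Cauchy–Schwarz then gives $W_k\le m\theta$.

Suppose that $w_i>0$, and let $j\ge i$ be the first index with $w_{j+1}\le0$. For $i\le k\le j$,
$$w_k^2-(w_{k+1})_+^2\le2w_k(w_k-w_{k+1})\le2w_kf(W_k)\le2\big(F(W_k)-F(W_{k-1})\big).$$
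Summing gives
$$w_i^2\le2\big(F(m\theta)-F(W_{i-1})\big). \tag{13}$$
If $w_i<0$, let $j<i$ be the last index with $w_j\ge0$. For $j\le k<i$,
$$w_{k+1}^2-(w_k)_-^2\le2|w_{k+1}|f(W_k)\le2\big(F(W_k)-F(W_{k+1})\big).$$
In both cases $w_i^2\le2F(m\theta)\le2\lambda^2\log(2m)+2\theta^2$. As $\theta\ge3\lambda$, the second claim follows.

For the third, put $X^2=\sum_{k\le s}w_k^2$ and $\Lambda^2=2\theta^2+2\lambda^2\log(m/s)$. Summation by parts gives
$$X^2=\sum_{k\le s}W_k(LW)_k+W_sw_{s+1}.$$
If the last term is positive, (13) and $2\log t\le t^2$ give
$$w_{s+1}^2\le2\theta^2+2\lambda^2\log(m\theta/W_s)\le\Lambda^2+(\lambda s\theta/W_s)^2.$$
In all cases, $W_sw_{s+1}\le\Lambda\sqrt sX+s\lambda\theta$. Hence $X^2\le s\theta^2+\Lambda\sqrt sX$, and $X\le2\Lambda\sqrt s$. ∎

## Appendix B. Analysis of Algorithm 1

*One step is a PAV pass.* Problem (5) minimizes $\frac12W^\top MW+\langle c',W\rangle$ over $W\ge0$, for an explicit vector $c'$ and $M=L+\operatorname{diag}|f_\tau'(Z)|$. Cholesky elimination from the last row gives $M=B^\top B$, where $B$ is lower bidiagonal with positive diagonal and negative subdiagonal. So $B=\Sigma_1D\Sigma_2$ for positive diagonal matrices computed in $O(p)$ operations.

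Set $V=\Sigma_2W$, define $a$ by $D^\top a=\Sigma_2^{-1}c'$, and let $u=a+\Sigma_1^2DV$. The optimality conditions become $\min\{V,D^\top u\}=0$. They say that $u$ minimizes $\|\Sigma_1^{-1}(u-a)\|^2$ over $\mathcal K$. Weighted PAV followed by taking the positive part finds $u$ in $O(p)$ operations [20], and $W$ follows by summation.

*Inner loop.* Let $W^\tau$ solve (3) with $f_\tau$ in place of $f$. For $\theta\le\tau'\le\tau$, Lemma III.1 and $L\mathbf 1\ge0$ give
$$W^\tau\le W^{\tau'}\le W^\tau+(\tau-\tau'). \tag{14}$$

Suppose that $0\le Z\le W^\tau\le Z+e$ for a scalar $e$, and let $Z^+$ solve (5). The convex function $f_\tau$ lies above its tangents, so Lemma III.1 gives $Z^+\le W^\tau$. Since $f_\tau''$ is decreasing, at a positive maximum $k$ of $W^\tau-Z^+$ the maximum principle gives
$$0\le\tfrac12f_\tau''(Z_k)e^2-|f_\tau'(Z_k)|\,(W_k^\tau-Z_k^+).$$
As $f_\tau''\le3|f_\tau'|/\tau$, we obtain
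$$0\le W^\tau-Z^+\le\frac{3e^2}{2\tau}. \tag{15}$$

Initially the error is at most $p\theta=\tau/8$, by (14) and Lemma III.2. Reducing $\tau$ to $\tau'$ raises it to at most $\tau/8+\tau/10\le\tau'/4$, and (15) brings it back below $\tau'/8$. After $O(\log(2p))$ steps, $\tau=\theta$ and convergence is quadratic. Throughout, $0\le Z\le W(x)$.

*Outer loop.* The proximal point $\hat x$ minimizes the smooth convex function $\eta\varphi+\frac12\|\cdot-y\|^2$ over $\mathcal K$. It is therefore the fixed point of $x\mapsto\operatorname{proj}_{\mathcal K}(y-\eta w(x))$, a contraction of ratio $\alpha=\eta/\gamma$. Moreover, $\|y-\hat x\|\le\eta\|w(\hat x)\|\le\eta\theta\sqrt p$. With inner accuracy $e$, the error after $t$ outer steps is at most
$$\eta\sqrt p\,\Big(\alpha^t\theta+\frac{2e}{1-\alpha}\Big).$$
This proves Theorem III.2. ∎

*Exact termination.* Work on the event of Theorem IV.1. Sort the entries of $y$ within each cluster, taking magnitudes in the zero cluster. The residuals are bounded as in Lemma III.2(2), so the gaps ensure that $y\in\mathcal K$. We then have $y=x^\circ+DS$, where $S$ concatenates the sums $S_k(\xi_B)$ and vanishes at the ends of nonzero clusters.

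After $O(\log(2p))$ iterations in each loop, $\sqrt p\,\|x-x^\circ\|+e\le\beta\theta/4$. At free indices, this gives $Z_k\ge P_k-\beta\theta/4\ge S_k$. At the ends of nonzero clusters, (8) and the Lipschitz bound on $u$ give $(D^\top u(x))_k>f(0)$. By (3), this forces $W_k(x)=0$, and so $Z_k=0$.

Thus $Z-S\ge0$ and $\langle Z-S,D^\top x^\circ\rangle=0$. The projection of $y-DZ=x^\circ-D(Z-S)$ onto $\mathcal K$ is therefore exactly $x^\circ$. ∎

## Appendix C. Proof of Proposition IV.1

Let $W=W(x^*)$ and $w=DW$. Let $P$ be the profile of the zero cluster, of size $m=p-s$, and put $\pi=DP$ and $V_k=W_{s+k}$. On the zero cluster, (3) reduces to $LW=f(W)$. Hence $LV\ge f(V)$, and $V\ge P$ by Lemma III.1.

Set $e_k=\pi_k-w_{s+k}$, with $e_k=0$ for $k>m$. Then $e_k-e_{k+1}=f(P_k)-f(V_k)\ge0$, so $e$ is nonnegative and non-increasing. Since $w_{s+k}\ge0$, we have $e\le\pi$. Also, $\sum_ke_k=P_m-V_m+W_s\le W_s$.

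Let $X^2=8s(\theta^2+\lambda^2\log(p/s))$. Apply Lemma III.2(3) to $w$, and to $\pi$ padded with zeros to length $p$. This gives $\sum_{k\le s}e_k^2\le X^2$, $e_s\le X/\sqrt s$ and $W_s\le\sqrt sX$. Therefore $\|e\|^2\le X^2+e_sW_s\le2X^2$, and $\|w-(0,\pi)\|\le\sqrt3X$.

By Lemma IV.3 for the zero cluster alone, with probability at least $1-\delta$ the noise on that cluster is a convex combination of signed permutations of $\pi$. The same combination applied to $w$ gives $v\in\partial\Psi(x^*)$ with
$$\|v-\sigma z\|\le\sigma\|z_{\operatorname{supp}x^*}\|+\sqrt3X.$$
Since $\operatorname{prox}_\Psi(x^*+v)=x^*$, the Lipschitz bound on the proximal operator concludes the proof. ∎

## Appendix D. Proofs of Theorems V.1 and V.2

Under Hypothesis V.1 and given $A$, the vector $x^\circ-x^*$ is centered Gaussian with covariance at most $\sigma^2\Pi/\kappa\preceq\gamma\sigma^2\Pi$. All levels are therefore within $\gamma\theta/2$ of the true ones, except with probability $2Ke^{-\theta^2/8\sigma^2}$. By Hypothesis IV.1, $x^\circ$ then satisfies the assumptions of Lemma IV.2. The normal equations give $\Pi\xi=0$ for $\xi=A^\top(b-Ax^\circ)$.

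*Proof of Theorem V.1(1).* For $z'\sim\mathcal N(0,I_m)$, let $H=\frac1m\sum_i\exp((z_i')^2/4)$. Then $H\ge1$, $\mathbb EH=\sqrt2$, and
$$|z'|_{(i)}^2\le4\log(Hm/i)\le4H\log(em/i).$$
So the set $\{h:\|h\|=1,\ \|h\|_*\le r\}$ has Gaussian width at most $\sqrt s+3r$.

Gordon's theorem [21] states that, on a subset of the sphere of width $\omega$, we have $\sqrt n\min\|Ah\|\ge\sqrt{n-1}-\omega-t$ with probability at least $1-e^{-t^2/2}$. Fix $\kappa\in(1/\gamma,1)$. Hypothesis V.1 then holds with probability tending to one, with $r$ a small constant multiple of $\sqrt n$.

The residual $b-Ax^\circ$ depends only on $(A\Pi,z)$, which is independent of $A(I-\Pi)$. Given this pair, $\xi$ is distributed as $\hat\sigma(I-\Pi)z''$, where $z''$ is standard Gaussian and $\hat\sigma\le\sigma\|z\|/\sqrt n$. With probability tending to one, $\hat\sigma\le(\sigma+\lambda)/2$. Lemma IV.3 at this noise level gives $\xi\in(1-\beta)\mathcal C$ with probability tending to one, for a fixed $\beta>0$.

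Proposition V.1 thus applies with $R$ of order $\sqrt n$. In this regime, [5, Theorem 1.2] bounds the squared error of SLOPE with inflated Benjamini–Hochberg weights by a constant times $\sigma^2s\log(p/s)=o(n)$, with probability tending to one. Since also $\|x^\circ-x^*\|^2=O_P(K)$, the initial point lies within $R/2$ of $x^\circ$. ∎

*Proof of Theorem V.1(2).* As in Proposition II.1, it suffices to show that maximum likelihood fails. Swapping $i\in B_j$ and $i'\in B_{j+1}$ increases the likelihood when
$$2\sigma\langle A_{i'}-A_i,z\rangle>\Delta_j\|A_i-A_{i'}\|^2,$$
where $A_i$ is the $i$th column. Since $\log p=o(n)$, we have $\|A_i-A_{i'}\|^2=2+o_P(1)$ uniformly over pairs. Given $z$, the variables $\langle A_i,z\rangle$ are independent centered Gaussians of variance $1+o_P(1)$. Their largest difference across the two clusters is at least $(1-o_P(1))(\ell(m_j)+\ell(m_{j+1}))$. An improving swap therefore exists with probability tending to one. ∎

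*Proof of Theorem V.2.* Here $\xi=\sigma A^\top(I-Q)z$, where $Q$ projects onto $A\mathcal S$. Each entry has variance at most $\sigma^2$. In a cluster $B$ of size $m$, let $Y_k$ be the sum of the $\underline k$ largest magnitudes of $\xi_B$. Then $S_k(\xi_B)\le Y_k$, using the zero sum when $\underline k<k$. Jensen's inequality for $t\mapsto e^{t^2/4\sigma^2}$ gives
$$\mathbb EY_k\le2\sigma\underline k\sqrt{\log(\sqrt2\,m/\underline k)}\le P_k/4,$$
by (11) and Lemma IV.1, for $C$ large enough.

If $\underline k\le s'$, then $Y_k$ is $\sigma\sqrt{\underline k}$-Lipschitz in $z$. Since $P_k/4\ge\theta\underline k^{2/3}/16$, summing as in Lemma IV.3 shows that $Y_k\le P_k/2$ for all such indices, except with probability $\delta/4$.

The case $\underline k>s'$ occurs only in the zero cluster. Splitting a $k$-sparse sign vector into $s'$-sparse pieces shows that $Y_k$ is $2\sigma k/\sqrt{s'}$-Lipschitz. As $P_k\ge c\lambda k$, we get $\mathbb P(Y_k>P_k/2)\le e^{-s'}\le\delta/2p$ for $C$ large enough.

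Hence $\xi\in\frac12\mathcal C$, except with probability $3\delta/4$. For $C$ large enough, the level errors account for at most $\delta/4$ more. ∎

## References

[1] A. Gagneux, M. Massias and E. Soubies, "Proximal operators of sorted nonconvex penalties," arXiv:2506.15315, 2025.

[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès, "SLOPE—adaptive variable selection via convex optimization," *Ann. Appl. Stat.*, 2015.

[3] X. Zeng and M. Figueiredo, "The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms," arXiv:1409.4271, 2014.

[4] M. Bogdan et al., "Pattern recovery by SLOPE," arXiv:2203.12086, 2022.

[5] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

[6] L. Feng and C.-H. Zhang, "Sorted concave penalized regression," *Ann. Statist.*, 2019.

[7] K. Suzuki and M. Yukawa, "External division of two proximity operators: an application to signal recovery with structured sparsity," *ICASSP*, 2024.

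[8] X. Shen and H.-C. Huang, "Grouping pursuit through a regularization solution surface," *J. Amer. Statist. Assoc.*, 2010.

[9] Z. T. Ke, J. Fan and Y. Wu, "Homogeneity pursuit," *J. Amer. Statist. Assoc.*, 2015.

[10] B. Stokell, R. Shah and R. J. Tibshirani, "Modelling high-dimensional categorical data using nonconvex fusion penalties," *J. R. Stat. Soc. B*, 2021.

[11] K. Behdin, R. Benbaki, P. Radchenko and R. Mazumder, "Modeling with categorical features via exact fusion and sparsity regularisation," arXiv:2603.25854, 2026.

[12] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, 2017.

[13] S. Bobkov, "An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space," *Ann. Probab.*, 1997.

[14] C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, 2018.

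[15] M. Ndaoud and A. Tsybakov, "Optimal variable selection and adaptive noisy compressed sensing," *IEEE Trans. Inf. Theory*, 2020.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[17] A. Marshall, I. Olkin and B. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[18] P. Bellec, G. Lecué and A. Tsybakov, "Slope meets Lasso: improved oracle bounds and optimality," *Ann. Statist.*, 2018.

[19] P.-L. Loh and M. Wainwright, "Support recovery without incoherence: a case for nonconvex regularization," *Ann. Statist.*, 2017.

[20] M. Best and N. Chakravarti, "Active set algorithms for isotonic regression; a unifying framework," *Math. Program.*, 1990.

[21] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.
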